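\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}
\numberwithin{equation}{section}

\begin{document}
\title{Exact minimax constants in sparse signal detection with arbitrary heterogeneous variances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the exact constant in the minimax rate for detecting a $k$-sparse mean from $n$ independent Gaussian observations with known, unequal variances. For every $l_q$ separation with $0<q<\infty$, we prove non-asymptotic lower and upper bounds which hold for all $k$, all $n$ and all variances. Their ratio is always bounded, and it tends to one as soon as the minimax rate is large compared with the largest standard deviation. The case $q=\infty$ is also treated. For general variances, only the order of the rate was known. For the $l_2$ norm, we deduce a one-dimensional formula for the rate, a necessary and sufficient condition for a sharp detection threshold, and the constants for mildly ill-posed inverse problems.
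\end{abstract}

\section{Introduction}
Suppose that we observe
\begin{equation}\label{model}
Y_j=\theta_j+\sigma_j\epsilon_j,\qquad 1\le j\le n,
\end{equation}
where the $\epsilon_j$ are independent standard normal variables and the $\sigma_j$ are known positive numbers. We want to test ``$\theta=0$'' against alternatives in
$$\cS_{k,n}=\{\theta\in\mathbb{R}^n:\ \mathrm{Card}\{j:\theta_j\ne0\}\le k\},\qquad 1\le k\le n.$$
A linear inverse problem takes the form (\ref{model}) in the singular basis of the operator, with $\sigma_j$ inversely proportional to the $j$-th singular value. No assumption is made here on the sequence $(\sigma_j)$.

Fix $\alpha,\beta\in\,]0,1[$ with $\alpha+\beta<1$. Let $\|\theta\|_q^q=\sum_j|\theta_j|^q$ for $0<q<\infty$, and $\|\theta\|_\infty=\max_j|\theta_j|$. The $(\alpha,\beta)$ minimax rate of testing is
$$\rho_q=\rho_q(\cS_{k,n},\alpha,\beta)=\inf_{\Phi}\ \inf\Big\{\rho>0:\ \inf_{\theta\in\cS_{k,n},\,\|\theta\|_q\ge\rho}\PP_\theta(\Phi=1)>1-\beta\Big\},$$
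where $\Phi$ runs over the $\{0,1\}$-valued tests with $\PP_0(\Phi=1)\le\alpha$. Our goal is to compute $\rho_q$ up to a factor $1+o(1)$, uniformly in $k$, $n$ and $(\sigma_j)$.
\vskip .1in

For equal variances, the order of $\rho_2$ was found by Baraud \cite{Bar} and by Collier, Comminges and Tsybakov \cite{CCT}. Laurent, Loubes and Marteau \cite[Theorems 1 and 2]{LLM} gave lower and upper bounds for general variances, whose ratio is unbounded. Chhor, Mukherjee and Sen \cite{CMS} closed this gap. They obtained $\rho_q$ for all variances and all $1\le q\le\infty$, up to unspecified multiplicative constants, and theirs is the result closest to ours. The recent results of \cite{APV,ZW} on general sets of directions also hold up to constants. Exact constants are known in more structured situations. For sparse signals with equal variances they are due to Ingster \cite{Ing97}, Ingster and Suslina \cite{IS02} and Donoho and Jin \cite{DJ}. For ellipsoids and $l_p$-bodies, see Ermakov \cite{Erm}, Ingster and Suslina \cite{ISbook} and Ingster, Sapatinas and Suslina \cite{ISS}.

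With arbitrary variances, the regimes that these works treat separately occur together. The least favourable signal may be dense on some coordinates, moderately sparse on others and very sparse on the rest. We show that one formula covers all cases. Let $z_a$ be the $1-a$ quantile of the standard normal law, and set
\begin{equation}\label{defh}
\begin{gathered}
u=z_\alpha+z_\beta>0,\qquad \tau=\sqrt{2\ln(ek)},\\
h_0(x)=\cosh(x^2)-1,\qquad h(x)=h_0(x)\,e^{-(x-\tau)_+^2/2}.
\end{gathered}
\end{equation}
For the $l_2$ norm, our result is
\begin{equation}\label{intro}
\rho_2^2=(1+o(1))\,\inf_{\lambda\ge0}\Big\{k\lambda+u\Big(\sum_{j=1}^n\sup_{x>0}\frac{(\sigma_j^2x^2-\lambda)_+^2}{h(x)}\Big)^{1/2}\Big\},
\end{equation}
under the sole condition that the infimum, divided by $\max_j\sigma_j^2$, tends to infinity. The remainder is bounded non-asymptotically.

Several of our tools are classical. Symmetric three-point priors, the associated extremal problem with cost $h_0$, and tests combining a sum of hyperbolic cosines with thresholding come from Ingster and Suslina \cite{ISbook}. The extremal problem with cost $h_0$ is also used in \cite{CMS}. Truncation of the likelihood and counts of exceedances come from \cite{Ing97,DJ}, and the Hellinger distance is used for sparse mixtures in \cite{CW}. What is new is the cost $h$, which accounts for the truncation while keeping the extremal problem convex, and the proof that this problem gives the exact constant with no regularity condition.
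\vskip .1in

Section 2 states the lower bounds and Section 3 the matching upper bounds. In Section 4 we evaluate them and characterise sharp thresholds. Section 5 contains the proofs, and the auxiliary lemmas are proved in Section 6.

We close with some notation. The standard deviations in decreasing order are $\sigma_{[1]}\ge\dots\ge\sigma_{[n]}$, and $\sigma_*=\sigma_{[1]}$. We put $X_j=Y_j/\sigma_j$, $\mu_j=\theta_j/\sigma_j$ and $w_j=\sigma_j^q$. The variable $\epsilon$ is standard normal, $Q(t)=\PP(\epsilon>t)$, and $\ell_x(t)=e^{-x^2/2}\cosh(xt)$. The positive constants $c,C$ depend only on $(\alpha,\beta,q)$ and may change from line to line. We write $a\sim b$ when $a/b\to1$.

\section{Lower bounds}
\subsection{Lower bounds in $l_q$ norm}
For $0<q<\infty$, define
\begin{equation}\label{primal}
R=R_q=\max\Big\{\sum_{j=1}^np_jw_jx_j^q:\ \sum_{j=1}^np_j\le k,\ \ \sum_{j=1}^np_j^2h(x_j)\le u^2\Big\},
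\end{equation}
the maximum being over $p_j\in[0,1]$ and $x_j\ge0$. One should think of a random signal whose $j$-th coordinate is $\pm\sigma_jx_j$ with probability $p_j$ and zero otherwise. The accuracy of our bounds is governed by
$$N=\frac{R}{\sigma_*^q},\qquad \delta=\frac{\ln\ln(N\vee16)}{\ln(N\vee16)}.$$
Note that $N\ge c$ (use a single coordinate), that $\delta<1$, and that $\delta\to0$ as $N\to\infty$.

\begin{theo}\label{low}
Let $0<q<\infty$. There is a constant $C=C(\alpha,\beta,q)$ with the following property. For all $k\le n$, all $(\sigma_j)$ and every level-$\alpha$ test $\Phi$, some $\theta\in\cS_{k,n}$ satisfies $\|\theta\|_q^q\ge e^{-C\delta}R$ and $\PP_\theta(\Phi=0)\ge\beta$. Consequently
$$\rho_q^q(\cS_{k,n},\alpha,\beta)\ge e^{-C\delta}R.$$
\end{theo}

\noindent{\bf Comments:}
\begin{enumerate}
\item Suppose that $m$ of the $\sigma_j$ are at least $\sigma_*/2$. Taking $p_j=1/m$ and $h(x_j)=mu^2$ on these coordinates shows that $N\to\infty$ as $m\to\infty$, uniformly in $k$ and in the other variances.
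\item The cost $p^2h_0(x)$ is the $\chi^2$ divergence of one coordinate. It is too large to give the right constant. For $k=1$, $q=2$ and $\sigma_j=1$ it leads to the value $(1+o(1))\ln n$, whereas $R\sim2\ln n$.
\end{enumerate}

\subsection{Lower bounds in $l_\infty$ norm}
This case is much simpler, and is close to the degenerate problems of \cite{ISbook}. We include it for completeness. Let $r\ge0$ be the solution of $\sum_je^{-r^2/(2\sigma_j^2)}=1$.

\begin{prop}\label{lowinf}
For all $k\le n$, $\ \rho_\infty\ge r-2\sigma_*\sqrt{\ln(2/(1-\alpha-\beta))}$.
\end{prop}

\section{Upper bounds}
The test is built from the dual of (\ref{primal}). For $\lambda\ge0$ and $v>0$, let
$$M_j(\lambda,v)=\max_{0\le p\le1,\ x\ge0}\big\{p(w_jx^q-\lambda)-vp^2h(x)\big\}.$$
By Lemma \ref{dual} below, there are $\lambda_0\ge0$ and $v_0>0$ such that
\begin{equation}\label{eqdual}
R=k\lambda_0+u^2v_0+\sum_jM_j(\lambda_0,v_0).
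\end{equation}
For $N\ge16$, put
$$L=\ln N,\quad \eta=1/L,\quad \omega=\sqrt{2\ln(ekN)},\quad \lambda=\lambda_0+\eta R/k,\quad v=v_0+\eta R.$$
Write $M_j=M_j(\lambda,v)$, and let $(p_j,x_j)$ attain this maximum. Define
$$y_j=\big((1+\eta)\lambda/w_j\big)^{1/q},\qquad m_j=y_j\wedge\tau,\qquad s_j=\sqrt{2\ln(L^2R/M_j)}.$$
Let $D=\{j:2^{1/q}y_j\le\omega/7\}$, which is a set of coordinates with large variances, and let $S$ be its complement. We use the statistics
$$T=\sum_{j\in D}p_j\big(\ell_{x_j}(X_j)-1\big),\qquad U=\sum_{j\in S}e^{m_j^2/2}\big(\un_{|X_j|>y_j+m_j}-2Q(y_j+m_j)\big).$$
With $V^2=\sum_{j\in D}p_j^2h_0(x_j)$, set
$$\Phi^{(1)}=\un_{T>(z_\alpha+\eta)V+\eta},\qquad \Phi^{(2)}=\un_{U>kL^3},\qquad \Phi^{(3)}=\max_{1\le j\le n}\un_{|X_j|>s_j},$$
and $\Phi_\alpha=\max(\Phi^{(1)},\Phi^{(2)},\Phi^{(3)})$.

\begin{theo}\label{up}
Let $0<q<\infty$. There are constants $N_0$ and $C$, depending only on $(\alpha,\beta,q)$, such that for $N\ge N_0$ the test $\Phi_\alpha$ has level $\alpha$ and
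$$\inf\big\{\PP_\theta(\Phi_\alpha=1):\ \theta\in\cS_{k,n},\ \|\theta\|_q^q\ge e^{C\delta}R\big\}>1-\beta.$$
Moreover $\rho_q^q\le e^{C\delta}R$ for every value of $N$. Hence, for all $k\le n$ and all $(\sigma_j)$,
\begin{equation}\label{main}
e^{-C\delta}R\ \le\ \rho_q^q(\cS_{k,n},\alpha,\beta)\ \le\ e^{C\delta}R.
\end{equation}
\end{theo}

\noindent{\bf Comments:}
\begin{enumerate}
\item Since $\delta<1$, (\ref{main}) always gives the order of $\rho_q$. This includes the range $q<1$, which is not covered in \cite{CMS}.
\item In particular, $N\to\infty$ if and only if $\rho_q/\sigma_*\to\infty$. Thus $\rho_q^q\sim R$ along every sequence of problems in which the noise of a single coordinate is negligible compared with the separation.
\item When $N$ stays bounded, as for $\sigma_j=e^{\gamma j}$ with fixed $\gamma>0$, we find that $\rho_q$ is of order $\sigma_*$, but we do not obtain the constant.
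\item As in \cite{CMS}, the test depends on $k$. We have not tried to optimise $N_0$ and $C$.
\end{enumerate}

The order of the remainder in (\ref{main}) cannot be reduced in general.

\begin{prop}\label{rem}
Let $q=2$, $\sigma_j=1$ for all $j$, and $n=k^8$. For $k$ large enough, $\rho_2^2\ge(1+c\delta)R$.
\end{prop}

For the $l_\infty$ norm, the next bound and Proposition \ref{lowinf} give $|\rho_\infty-r|\le C\sigma_*$.

\begin{prop}\label{upinf}
For all $k\le n$, $\ \rho_\infty\le r+\sigma_*\big(\sqrt{2\ln(1/\alpha)}+\sqrt{2\ln(1/\beta)}\big)$.
\end{prop}

\section{Explicit constants and sharp thresholds}
\subsection{A one-dimensional formula}
For $q\ge2$ the constraints $p_j\le1$ have a negligible effect, and the dual problem simplifies. Define
$$\psi(s)=\sup_{x>0}\frac{(x^q-s)_+^2}{h(x)},\qquad \bar R=\inf_{\lambda\ge0}\Big\{k\lambda+u\Big(\sum_jw_j^2\,\psi(\lambda/w_j)\Big)^{1/2}\Big\}.$$

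\begin{theo}\label{closed}
Let $2\le q<\infty$. Then $R\le\bar R\le e^{C\delta}R$, so that (\ref{main}) also holds with $\bar R$ in place of $R$.
\end{theo}
For $q=2$ this is (\ref{intro}).

\subsection{Sharp thresholds in $l_2$ norm}
A sequence of problems $(k,n,(\sigma_j))$ is said to have a \emph{sharp threshold} if $\rho_2(\cS_{k,n},\alpha,\beta)\sim\rho_2(\cS_{k,n},\alpha',\beta')$ for all admissible pairs $(\alpha,\beta)$ and $(\alpha',\beta')$. For $j\ge k^2$, let
$$\zeta_k(j)=\begin{cases}\ln(j/k^2)&\text{if } j\le k^4,\\ 2\big(\sqrt{\ln j}-\sqrt{\ln k}\big)^2&\text{if } j\ge k^4.\end{cases}$$
This is the boundary of \cite{Ing97,DJ} for $k$ signals among $j$ coordinates. Set
$$G=\Big(\sum_{j\le k^2\wedge n}\sigma_{[j]}^4\Big)^{1/2},\qquad H=k\max_{k^2\le j\le n}\sigma_{[j]}^2\,\zeta_k(j),$$
with $H=0$ if $n<k^2$.

\begin{cor}\label{sharp}
We always have $c(G+H)\le\rho_2^2\le C(G+H)$. A sequence of problems has a sharp threshold if and only if $H/G\to\infty$, and in that case $\rho_2^2\sim H$.
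\end{cor}

\subsection{Examples}
We first consider mildly ill-posed problems.

\begin{cor}\label{poly}
Let $\sigma_j=\sigma j^\gamma$ with fixed $\gamma\ge0$, and let $n\to\infty$. Put $\psi_\infty(s)=\sup_{y>s}(y-s)^2/(\cosh y-1)$. An equivalent of $\rho_2^2$ is given by the following table.
\begin{center}
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{ll}
\hline
Sparsity & Equivalent of $\rho_2^2$\\
\hline
$k/\sqrt n\to0$ & $\sigma_n^2\,k\,\zeta_k(n)$\\
$k/\sqrt n\to b\in\,]0,\infty[$ & $\sigma_n^2\sqrt n\,\inf_{s\ge0}\big\{bs+u\big(\int_0^1t^{4\gamma}\psi_\infty(st^{-2\gamma})\,dt\big)^{1/2}\big\}$\\
$k/\sqrt n\to\infty$ & $\sigma_n^2\sqrt n\;u\sqrt{2/(4\gamma+1)}$\\
\hline
\end{tabular}
\end{center}
\end{cor}
The first line includes $k\sim\sqrt n/\ln n$, for which the bounds of \cite{LLM} have different orders. It shows that their lower bound has the exact constant in this case. In the next example, a dense part and a sparse part both contribute to the constant.

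\begin{cor}\label{two}
Suppose that $m$ variances equal $s^2$ and the others equal $1$. If $m\to\infty$, $m/k\to0$ and $k/\sqrt n\to0$, then, whatever the behaviour of $s$,
$$\rho_2^2\sim us^2\sqrt{2m}+k\,\zeta_k(n).$$
\end{cor}

\section{Proofs}
We use the standard bounds
$$\frac{c\,e^{-t^2/2}}{1+t}\le Q(t)\le\Big(\frac12\wedge\frac1t\Big)e^{-t^2/2},\qquad t>0,$$
and five lemmas, which are proved in the Appendix. ``$N$ large'' always means larger than a constant depending only on $(\alpha,\beta,q)$. We keep the notation $L=\ln N$ and $\eta=1/L$, so that $\delta=\eta\ln L$ for $N$ large, and we put $\kappa=N^{-1/5}$.

\begin{lemma}\label{lemh}
The function $\chi(x)=xh'(x)/(2h(x))$ is increasing on $]0,\infty[$, with $\chi(0+)=2$ and $\chi(x)\ge x^2/2$. Let $\varphi(x)=x^2-(x-\tau)_+^2/2$. Then:
\begin{itemize}
\item[(H1)] $h(x)/x^4$ is increasing, with limit $1/2$ at $0$;
\item[(H2)] $h(x')\le h(x)e^{-(x^2-x'^2)/2}$ for $0\le x'\le x$;
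\item[(H3)] $h\le e^{\varphi}$ on $[0,\infty[$, $h\ge ce^{\varphi}$ on $[1,\infty[$, and $x^2/2\le\varphi(x)\le x^2\wedge(x^2/2+\tau x)$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{dual}
(a) The maximum in (\ref{primal}) is attained, and (\ref{eqdual}) holds for some $\lambda_0\ge0$, $v_0>0$. For any maximiser, each pair $(p_j,x_j)$ attains $M_j(\lambda_0,v_0)$.

(b) For $\lambda\ge0$ and $v>0$, $M_j(\lambda,v)$ is positive and attained. If $(p,x)$ attains it, then
$$\gamma:=w_jx^q-\lambda-2vph(x)\ge0,\qquad M_j(\lambda,v)=\gamma+vp^2h(x).$$
If moreover $p<1$ and $x^2\ge4q$, then $\lambda\le w_jx^q\le\lambda(1+4q/x^2)\le2\lambda$.

(c) If $(p,x)$ attains $M_j(\lambda,v)$, with $\lambda>0$ and $x\le\tau$, then
$$2vp\big(\cosh(x\mu)-1\big)\ge w_j|\mu|^q-\lambda-\gamma\qquad\text{for all }\mu\in\mathbb{R}.$$
\end{lemma}

\begin{lemma}\label{clt}
Consider finitely many variables $\xi_j=p_j(\ell_{x_j}(\epsilon_j)-1)$. They are centred, with variances $a_j^2=p_j^2h_0(x_j)$. Let $V^2=\sum a_j^2$, and assume that $a_j^2e^{4x_j^2}\le\kappa$ for all $j$. Then
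$$\sum\EE\xi_j^4\le C\kappa V^2,\qquad\sum\EE|\xi_j|^3\le C\sqrt\kappa\,V^2,$$
and $|\EE f(\sum\xi_j)-\EE f(V\epsilon)|\le C\sqrt\kappa$ for every $1$-Lipschitz function $f$.
\end{lemma}

\subsection{Proof of the lower bounds}
Given a prior on $\mu$, we denote by $\Lambda$ the density of the corresponding mixture with respect to $\PP_0$. The \emph{three-point prior} with parameters $(p_j,x_j)$ has independent coordinates, with $\mu_j=\pm x_j$ with probability $p_j/2$ each and $\mu_j=0$ otherwise. For this prior, $\Lambda=\prod_j\big(1+p_j(\ell_{x_j}(X_j)-1)\big)$.

\begin{lemma}\label{hell}
For the three-point prior and every $s\ge0$,
$$\big(\EE_0|\Lambda-1|\big)^2\le4\sum_j\Big\{p_j^2\big(1+e^{x_j^2}Q(x_j-s)\big)+4p_jQ(s)\Big\}.$$
\end{lemma}

\begin{lemma}\label{spike}
Let $a>0$, and let $x_j>0$, $j\in I$, satisfy $\sum_{j\in I}e^{-(x_j+a)^2/2}\ge1$. There is a prior which selects one index $j\in I$, sets $\mu_j=x_j$ and all other coordinates to zero, and for which $\EE_0|\Lambda-1|\le2e^{-a^2/4}$.
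\end{lemma}

\subsubsection{Proof of Theorem \ref{low}}
Let $\theta$ equal $u\sigma_*$ on one coordinate of largest variance and vanish elsewhere. By the Neyman--Pearson lemma, $\PP_\theta(\Phi=0)\ge\beta$. Thus
\begin{equation}\label{NP}
\rho_q\ge u\sigma_*,
\end{equation}
and the theorem holds when $N$ is bounded. From now on $N$ is large.

In this proof $(p_j,x_j)$ denotes a maximiser of (\ref{primal}). By (H3), there is a constant $A$ such that $x>A$ implies $x^2\ge4q$ and $h(x)>u^2$. Hence $x_j>A$ forces $p_j<1$, and Lemma \ref{dual} gives
\begin{equation}\label{flat}
x_j>A\quad\Longrightarrow\quad\lambda_0\le w_jx_j^q\le\lambda_0(1+4q/x_j^2)\le2R/k.
\end{equation}

\noindent{\bf First case: $k\ge\sqrt N$.} Here $\tau^2\ge L$. Let $I=\{j:p_jh(x_j)\le Lw_jx_j^q/R\}$. Then
$$\sum_{j\notin I}p_jw_jx_j^q\le\eta R\sum_jp_j^2h(x_j)\le\eta u^2R.$$
We take the three-point prior on the coordinates of $I$, with parameters
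$$p_j'=(1-\eta)p_j,\qquad x_j'=(1-130\,\delta)x_j.$$
The number of non-zero coordinates has mean at most $(1-\eta)k$ and variance at most $k$. The variable $\|\theta\|_q^q$ has mean at least $(1-C\delta)R$. By (\ref{flat}), its variance is at most $R\max_jw_jx_j^q\le CR^2/\sqrt N$. By Chebyshev's inequality, the event
\begin{equation}\label{good}
\theta\in\cS_{k,n},\qquad\|\theta\|_q^q\ge(1-C\delta)R
\end{equation}
has prior probability at least $1-CL^2/\sqrt N$.

Write $\Lambda=\Lambda_1\Lambda_2$, where $\Lambda_1$ is the product over $I_1=\{j\in I:x_j\le\tau/4\}$ and $\Lambda_2$ is the product over $I_2=I\setminus I_1$.

\emph{The factor $\Lambda_2$ is close to one.} We apply Lemma \ref{hell} with $s=(1+4\delta)\tau$. First, $kQ(s)\le e^{-4\delta\tau^2}\le L^{-4}$. Next, for every $x\ge0$,
$$(x-\tau)_+^2-(x-s)_+^2\le8\delta\tau(x-\tau)_+\le2\delta x^2.$$
For $j\in I_2$ we have $x_j^2\ge L/16$, so (H3) and (H2) yield
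$$1+e^{x_j'^2}Q(x_j'-s)\le Ch(x_j')e^{\delta x_j^2}\le Ch(x_j)e^{-64\delta x_j^2}\le CL^{-4}h(x_j).$$
By the constraints in (\ref{primal}) and independence,
\begin{equation}\label{L2}
\EE_0|\Lambda-\Lambda_1|=\EE_0|\Lambda_2-1|\le C\eta^2.
\end{equation}

\emph{The factor $\Lambda_1$ is nearly log-normal.} For $j\in I_1$ we have $h(x_j)=h_0(x_j)$ and $e^{4x_j^2}\le\sqrt{ek}$. By the definition of $I$ and (\ref{flat}), $p_j^2h_0(x_j)e^{4x_j^2}$ is at most $CL/N$ if $x_j\le A$, and at most $CL/\sqrt k$ otherwise. So Lemma \ref{clt} applies under $\PP_0$ to $\xi_j=p_j'(\ell_{x_j'}(X_j)-1)$, $j\in I_1$, and $V\le u':=(1-\eta)u$.

Let $b=\exp(u'z_\alpha-u'^2/2)$ and $f(t)=e^t\wedge b$. The function $f$ is bounded by $b\le C$ and is $b$-Lipschitz. Outside an event of probability at most $8\sum\EE|\xi_j|^3$, all the $|\xi_j|$ are at most $1/2$, and then
$$\Big|\ln\Lambda_1-\sum\xi_j+\frac{V^2}2\Big|\le\frac12\Big|\sum(\xi_j^2-\EE\xi_j^2)\Big|+\sum|\xi_j|^3.$$
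The three bounds of Lemma \ref{clt} therefore give
$$\EE_0(\Lambda_1\wedge b)\ge\EE f(V\epsilon-V^2/2)-C\sqrt\kappa.$$
The variable $e^{u'\epsilon-u'^2/2}$ has the law of $e^{V\epsilon-V^2/2}$ times an independent factor of mean one. By Jensen's inequality,
$$\EE f(V\epsilon-V^2/2)\ge\EE f(u'\epsilon-u'^2/2)=b\alpha+Q(z_\beta-\eta u).$$

\emph{Conclusion.} We have $(1-\Phi)\Lambda_1\ge\Lambda_1\wedge b-b\Phi$. With (\ref{L2}), the average of $\PP_\theta(\Phi=0)$ under the prior is at least
$$Q(z_\beta-\eta u)-C\sqrt\kappa-C\eta^2\ge\beta+c\eta.$$
Since $CL^2/\sqrt N<c\eta$, some $\theta$ satisfying (\ref{good}) has $\PP_\theta(\Phi=0)\ge\beta$.
\vskip .1in

\noindent{\bf Second case: $k<\sqrt N$.} Now let $I=\{j:x_j^q>\eta\sqrt N\}$ and $P=\sum_{j\in I}p_j\le k$. The indices outside $I$ contribute at most $k\sigma_*^q\eta\sqrt N\le\eta R$ to (\ref{primal}). For $j\in I$, (\ref{flat}) gives $\lambda_0\le w_jx_j^q\le(1+\eta)\lambda_0$. Hence $(1-\eta)R\le(1+\eta)\lambda_0P$. Since $k\lambda_0\le R$, it follows that
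$$k\lambda_0\ge(1-2\eta)R,\qquad P\ge k/2.$$
By the Cauchy--Schwarz inequality and (H3),
$$k^2/4\le u^2\sum_{j\in I}1/h(x_j)\le C\sum_{j\in I}e^{-x_j^2/2}.$$
Put $a=2\sqrt L$ and $x_j'=x_j-2a$, so that $x_j'\ge(1-\eta)x_j$ on $I$. As $(x_j-a)^2\le x_j^2-a^2$,
$$\sum_{j\in I}e^{-(x_j'+a)^2/2}\ge cN^2k^2\ge2k.$$
Each term is at most one. So $I$ contains $k$ disjoint subsets, on each of which the sum lies in $[1,2]$. We use the prior of Lemma \ref{spike} independently on each subset. Then $\theta\in\cS_{k,n}$ and $\|\theta\|_q^q\ge(1-\eta)^qk\lambda_0\ge(1-C\eta)R$ almost surely. Total variation is subadditive over products, so $\EE_0|\Lambda-1|\le2k/N\le2/\sqrt N$. The average of $\PP_\theta(\Phi=0)$ is thus at least $1-\alpha-2/\sqrt N\ge\beta$. This completes the proof.

\subsubsection{Proof of Proposition \ref{lowinf}}
Define $a$ by $2e^{-a^2/4}=1-\alpha-\beta$. We may assume that $r>a\sigma_*$. The numbers $x_j=(r-a\sigma_*)/\sigma_j$ satisfy $x_j+a\le r/\sigma_j$, so Lemma \ref{spike} applies with $I=\{1,\dots,n\}$. Its prior is carried by vectors of $\cS_{1,n}$ with $\|\theta\|_\infty=r-a\sigma_*$. Under this prior, the average of $\PP_\theta(\Phi=0)$ is at least $1-\alpha-2e^{-a^2/4}=\beta$ for every level-$\alpha$ test.

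\subsection{Proof of the upper bounds}
\subsubsection{Proof of Theorem \ref{up}}
We use the notation of Section 3. Except in the last step, $N$ is large. Let $\gamma_j$ be the quantity $\gamma$ of Lemma \ref{dual}(b) for the pair $(p_j,x_j)$. Since $M_j\le M_j(\lambda_0,v_0)$, (\ref{eqdual}) gives
\begin{equation}\label{budget}
\begin{gathered}
\eta R\le k\lambda\le2R,\qquad\eta R\le v\le CR,\qquad\sum_jM_j\le R,\\
k\lambda+u^2v+\sum_jM_j\le(1+C\eta)R.
\end{gathered}
\end{equation}
Since $h(1)>1/2$, the choice $p=m/(2vh(x))$ shows that
\begin{equation}\label{Mlow}
M_j\ge\frac{m^2}{4vh(x)}\qquad\text{if }x\ge1\text{ and }0\le m\le v\wedge(w_jx^q-\lambda).
\end{equation}
If $k<\sqrt N$, then $y_j^q\ge\eta\sqrt N$ and $\omega\le2\sqrt L$. Therefore
\begin{equation}\label{smallk}
k<\sqrt N\quad\Longrightarrow\quad D=\emptyset\ \text{ and }\ 3\omega\le\delta y_j\ \text{ for all }j.
\end{equation}

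\noindent{\bf Coordinates in $D$.} Let $j\in D$, so that $k\ge\sqrt N$ and $\omega^2\le2\ln(ek^3)$. Put $A=1\vee2\sqrt q$, $\bar y_j=2^{1/q}(A\vee y_j)$ and $r_j=v/w_j\ge N/L$. Then $\bar y_j\le\omega/7<\tau$ and $e^{4\bar y_j^2}\le2\sqrt k$. We claim that
\begin{equation}\label{small}
x_j\le\bar y_j,\qquad r_j^{-1}\,\bar y_j^{\,q}\,e^{4\bar y_j^2}\le\kappa.
\end{equation}
If $p_j<1$, the first inequality follows from Lemma \ref{dual}(b). If $p_j=1$, then $\gamma_j\ge0$ gives $h(x_j)/x_j^q\le L/N$, which forces $x_j<1$ by (H3). The left side of the second inequality is at most $CL/N$ if $y_j\le A$, and at most $8\sqrt k\,\lambda/v\le16L/\sqrt k$ otherwise. This proves (\ref{small}).

In particular $h(x_j)=h_0(x_j)$. By Lemma \ref{dual}(b), $a_j^2=p_j^2h(x_j)$ is at most $x_j^q/r_j$ and at most $M_j/v$. Hence
\begin{equation}\label{lyap}
a_j^2e^{4x_j^2}\le\kappa,\qquad V^2\le L.
\end{equation}
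We now apply (\ref{Mlow}) with $x=\bar y_j$ and $m=w_j$. Since $h(\bar y_j)\le e^{\bar y_j^2}\le r_j^{1/4}$, we get $L^2R/M_j\le4L^3r_j^{9/4}\le r_j^3$. It follows that $s_j+\sqrt{2L}\le5\sqrt{\ln r_j}$, and so
\begin{equation}\label{capD}
|\mu_j|\le s_j+\sqrt{2L}\quad\Longrightarrow\quad\frac{w_j|\mu_j|^q}{v}\,e^{x_j^2}\le Cr_j^{-3/4}(\ln r_j)^{q/2}\le\kappa.
\end{equation}

\noindent{\bf Coordinates in $S$.} For $j\in S$ we have $y_j\ge c\,\omega\ge1$. Taking $x=y_j$ and $m=\eta^2R/k$ in (\ref{Mlow}) gives $M_j\ge cR/(k^2L^4h(y_j))$. By (H3),
$$s_j^2/2\le\ln(Ck^2L^6)+y_j^2/2+\tau y_j\le(y_j+2\omega)^2/2,$$
whence
\begin{equation}\label{capS}
s_j+\sqrt{2L}\le y_j+3\omega\le Cy_j.
\end{equation}
Since $m_j^2-(y_j+m_j)^2/2=-\varphi(y_j)$ and $\sum M_j\le R$, we also have
\begin{equation}\label{varU}
\sum_{j\in S}2e^{m_j^2}Q(y_j+m_j)\le\sum_{j\in S}\frac1{h(y_j)}\le Ck^2L^4.
\end{equation}

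\noindent{\bf Level.} A union bound gives $\PP_0(\Phi^{(3)}=1)\le\sum_jM_j/(L^2R)\le\eta^2$. By (\ref{varU}) and Chebyshev's inequality, $\PP_0(\Phi^{(2)}=1)\le C\eta^2$. If $D=\emptyset$, then $\Phi^{(1)}=0$. Otherwise $V>0$, and by (\ref{lyap}) we may apply Lemma \ref{clt} to a piecewise linear approximation of an indicator, with slope $L$. For all real $t$ and both signs, this gives
\begin{equation}\label{tail}
\PP_0(\pm T\ge tV+\eta)\le Q(t)+CL\sqrt\kappa.
\end{equation}
Hence $\PP_0(\Phi_\alpha=1)\le Q(z_\alpha+\eta)+C\eta^2\le\alpha$.
\vskip .1in

\noindent{\bf Power.} Let $\theta\in\cS_{k,n}$ satisfy $\|\theta\|_q^q\ge(1+C_1\delta)R$, and put
$$J=\{j\in S:|\mu_j|>(1+B\delta)y_j\}.$$
The constants $B\ge2$ and $C_1$ are chosen below, in this order. In each of three cases we bound $\PP_\theta(\Phi_\alpha=0)$ by a number smaller than $\beta$ which does not depend on $\theta$.

\emph{Case 1: $|\mu_j|>s_j+\sqrt{2L}$ for some $j$.} Then $\PP_\theta(\Phi^{(3)}=0)\le Q(\sqrt{2L})\le1/N$.

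\emph{Case 2: Case 1 fails and $\mathrm{Card}\,J\ge\eta k$.} Since $J\ne\emptyset$, (\ref{capS}) and (\ref{smallk}) show that $k\ge\sqrt N$. Thus $m_j^2\ge c_1L$ on $S$, with $c_1>0$ depending only on $q$. Let $\pi_j=\PP_\theta(|X_j|>y_j+m_j)$. For $j\in J$, using $e^{\delta m_j^2}\ge m_j/L$,
$$e^{m_j^2/2}\pi_j\ge e^{m_j^2/2}Q\big((1-B\delta)m_j\big)\ge\frac{c}{m_j}e^{B\delta m_j^2/2}\ge cL^{c_1(B/2-1)-1}\ge L^5$$
for a suitable $B$. For every $j\in S$ we have $\pi_j\ge2Q(y_j+m_j)$ and $2e^{m_j^2/2}Q(y_j+m_j)\le1$. Therefore $\EE_\theta U\ge\eta k(L^5-1)\ge2kL^3$. By (\ref{varU}) and $e^{m_j^2/2}\le ek$,
$$\Var_\theta U\le\sum_{j\in S}e^{m_j^2}\pi_j\le Ck^2L^4+ek\,\EE_\theta U.$$
Chebyshev's inequality gives $\PP_\theta(\Phi^{(2)}=0)\le C\eta^2$.

\emph{Case 3: Cases 1 and 2 fail.} By (\ref{capS}), $w_j|\mu_j|^q\le C\lambda$ on $J$, a set of fewer than $\eta k$ indices. On $S\setminus J$ we have $w_j|\mu_j|^q\le(1+C\delta)\lambda$. Since $\theta$ has at most $k$ non-zero coordinates,
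$$\|\theta\|_q^q\le k\lambda+\sum_{j=1}^n(w_j|\mu_j|^q-\lambda)_+\le k\lambda+C\delta R+\sum_{j\in D}(w_j|\mu_j|^q-\lambda)_+.$$
For $C_1$ large enough, (\ref{budget}) then yields
$$\sum_{j\in D}(w_j|\mu_j|^q-\lambda)_+\ge\sum_{j\in D}M_j+v(u+2\eta)^2+6\eta v.$$
In particular $D\ne\emptyset$. By Lemma \ref{dual}(b), $\sum_DM_j=\sum_D\gamma_j+vV^2$. So the numbers $\bar d_j=(w_j|\mu_j|^q-\lambda-\gamma_j)_+/(2v)$ satisfy
$$\sum_{j\in D}\bar d_j\ge\frac{V^2+(u+2\eta)^2}2+3\eta\ge(u+2\eta)V+3\eta=:\Delta.$$
Choose $d_j\in[0,\bar d_j]$ with $\sum_Dd_j=\Delta$. By Lemma \ref{dual}(c), there are $\nu_j\in[0,|\mu_j|]$ such that $p_j(\cosh(x_j\nu_j)-1)=d_j$. The statistic $T$ is non-decreasing in each $|X_j|$, and $|X_j|$ is stochastically increasing in $|\mu_j|$. To bound $\PP_\theta(\Phi^{(1)}=0)$ from above, we may therefore take $X_j=\nu_j+\epsilon_j$ on $D$.

By the addition formula for $\cosh$, we then have $T=T_0+\Delta+W$, where $T_0$ has the null distribution of $T$ and
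$$W=\sum_{j\in D}\Big\{d_j\big(\ell_{x_j}(\epsilon_j)-1\big)+p_j\sinh(x_j\nu_j)\,e^{-x_j^2/2}\sinh(x_j\epsilon_j)\Big\}.$$
The two terms in braces are centred. They are uncorrelated, one being even and the other odd in $\epsilon_j$. As $p_j^2\sinh^2(x_j\nu_j)=d_j(d_j+2p_j)$,
\begin{align*}
\Var\,W&=\sum_{j\in D}\big\{d_j^2h_0(x_j)+d_j(d_j+2p_j)\sinh(x_j^2)\big\}\\
&\le\sum_{j\in D}d_j\big\{d_je^{x_j^2}+2\sqrt2\,a_j\cosh(x_j^2/2)\big\}\le4\sqrt\kappa\,\Delta,
\end{align*}
by (\ref{capD}) and (\ref{lyap}). Note that $\Delta\le C\sqrt L$. If $\Phi^{(1)}=0$, then $T_0+W\le-(z_\beta+\eta)V-2\eta$. By (\ref{tail}), and Chebyshev's inequality for the event $\{W\le-\eta\}$,
$$\PP_\theta(\Phi^{(1)}=0)\le Q(z_\beta+\eta)+CL^3\sqrt\kappa<\beta.$$
The theorem is proved for $N\ge N_0$.
\vskip .1in

\noindent{\bf The case $N<N_0$.} Since $R\ge c\sigma_*^q$ and $\delta\ge c$, it suffices to show that $\rho_q\le C\sigma_*$. Let primes refer to the errors $(\alpha/2,\beta/2)$. Rescaling the $p_j$ in (\ref{primal}) shows that $N'\le u'N/u\le C$. Add coordinates of variance $\sigma_*^2$ to the model, one at a time, as long as $N'<N_0'$. This process stops, by the first comment on Theorem \ref{low}. Each step increases $N'$ by at most $\sup\{px^q:p\le1,\ p^2h(x)\le u'^2\}$, which is at most $C$ by (H3).

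In the enlarged model $N_0'\le N'\le C$, so some test has errors at most $\alpha/2$ and less than $\beta/2$ at separation $C\sigma_*$. Average this test over the added coordinates, taken to be pure noise, and reject when the average exceeds $1/2$. By Markov's inequality the errors are at most doubled, which ends the proof.

\subsubsection{Proof of Proposition \ref{rem}}
By the convexity established in the proof of Lemma \ref{dual}, and by symmetry, (\ref{primal}) has a maximiser which does not depend on $j$. Then (H1) shows that $R=kx_*^2$, where $h(x_*)=u^2n/k^2$. Let $t=\sqrt{2\ln n}\sim\sqrt8\,\tau$. Since $\varphi(x)=(x+\tau)^2/2-\tau^2$ for $x\ge\tau$, (H3) gives $x_*=t-\tau+O(1/\tau)$. In particular $L\sim\tau^2/2$.

Define $s>0$ by $s^2=\tau^2-\frac12\ln\tau$. Take the three-point prior with $p_j=(1-\eta)k/n$ and $x_j=x=t-s$. We have $kQ(s)\le C\tau^{-3/4}$ and
$$\frac{k^2}ne^{x^2}Q(x-s)\le\frac{k^2e^{-s^2}}{t-2s}\le C\tau^{-1/2}.$$
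By Lemma \ref{hell}, $\EE_0|\Lambda-1|\to0$. With probability tending to one, the number of non-zero coordinates lies in $[(1-2\eta)k,k]$. Hence $\rho_2^2\ge(1-2\eta)kx^2$ for $k$ large. Finally $x-x_*\sim(\ln\tau)/(4\tau)$, so that $x/x_*\ge1+c\delta$, while $\eta=o(\delta)$.

\subsubsection{Proof of Proposition \ref{upinf}}
Reject when $\max_j|Y_j|>r+\sigma_*\sqrt{2\ln(1/\alpha)}$. The level is at most $\alpha\sum_je^{-r^2/(2\sigma_j^2)}=\alpha$. If $\|\theta\|_\infty$ is at least the stated bound, the test accepts with probability at most $Q(\sqrt{2\ln(1/\beta)})\le\beta/2$.

\subsection{Proof of the results of Section 4}
\subsubsection{Proof of Theorem \ref{closed}}
For any feasible point of (\ref{primal}) and any $\lambda\ge0$,
$$\sum_jp_jw_jx_j^q\le k\lambda+\sum_jp_j\sqrt{h(x_j)}\;w_j\sqrt{\psi(\lambda/w_j)}.$$
The Cauchy--Schwarz inequality gives $R\le\bar R$.

Let $N$ be large and $v=v_0+\eta R$. Fix $j$ and $x$ with $m=w_jx^q-\lambda_0>0$, and put $p=m/(2vh(x))$. We claim that
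\begin{equation}\label{free}
M_j(\lambda_0,v)\ge(1-\eta)\,\frac{m^2}{4vh(x)}.
\end{equation}
This is clear if $p\le1$. If $p>1$, then $h(x)/x^q\le L/N$, so $x<1$. Let $x'=p^{1/q}x$. By (H1) and $q\ge2$, we have $x'^q\le w_jx^{2q}/(2vh(x))\le L/N$. Thus
$$h(x')\le(1+\eta)x'^4/2\le(1+\eta)p^2h(x).$$
The pair $(1,x')$ shows that $M_j(\lambda_0,v)\ge pm-(1+\eta)vp^2h(x)$, which is (\ref{free}). Taking the supremum over $x$ and using (\ref{eqdual}),
$$\bar R\le k\lambda_0+u^2v+\frac1{4v}\sum_jw_j^2\psi(\lambda_0/w_j)\le(1+C\eta)R.$$
If $N$ is not large, add coordinates as at the end of the proof of Theorem \ref{up}, until $N$ is large but at most $C$. This can only increase $\bar R$, so in the original model $\bar R\le C\sigma_*^q\le CR$.

\subsubsection{Proof of Corollary \ref{sharp}}
The choice $p_j=\sigma_j^2/G$, $h_0(x_j)=u^2$ on the $k^2\wedge n$ coordinates of largest variance is feasible, by the Cauchy--Schwarz inequality. Hence
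\begin{equation}\label{RG}
R\ge G\,\mathrm{arccosh}(1+u^2).
\end{equation}
We next show that for each $t\in\,]0,1[$ there is $C_t=C(t,\alpha,\beta)$ such that
\begin{equation}\label{RH}
|R-H|\le tH+C_tG.
\end{equation}
Let $j\ge k^2$, $\zeta=\zeta_k(j)$ and $\tau_0=\sqrt{2\ln k}$. By definition, $\zeta-(\sqrt\zeta-\tau_0)_+^2/2=\ln(j/k^2)$. Since $0\le\tau-\tau_0\le\sqrt2$,
\begin{equation}\label{zeta}
\ln(j/k^2)\le\varphi(\sqrt\zeta)\le\zeta\wedge\big(\ln(j/k^2)+\sqrt{2\zeta}\big).
\end{equation}

For the lower bound in (\ref{RH}) we may assume $H>0$. Let $j$ attain the maximum defining $H$. On the $j$ coordinates of largest variance, take $p=k/j$ and $x^2=(1-t)\zeta$. By (H2), (H3) and (\ref{zeta}), the total cost is
\begin{equation}\label{cost}
k^2h(x)/j\le\exp\big(\sqrt{2\zeta}-t\zeta/2\big).
\end{equation}
If $\zeta\ge C_t$, this is at most $u^2$, and $R\ge(1-t)H$. Otherwise $H\le C_tk\sigma_{[k^2]}^2\le C_tG$.

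For the upper bound, take $\lambda=(1+t)H/k$ in $\bar R$. The function $\psi$ is non-increasing, and $\psi(s)\le2\wedge(s^2/h(\sqrt s))$ by (H1). For $j>k^2$ with $\zeta=\zeta_k(j)\ge1$, (H2), (H3) and (\ref{zeta}) give
$$\psi(\lambda/\sigma_{[j]}^2)\le\psi\big((1+t)\zeta\big)\le C\zeta^2e^{-t\zeta/2}\,k^2/j\le C_t(k^2/j)^{1+t/4}.$$
The last bound also holds if $\zeta<1$, since then $j\le ek^2$. As $\sigma_{[j]}^4\le G^2/k^2$ for $j>k^2$, we obtain $\sum_{j=1}^n\sigma_j^4\psi(\lambda/\sigma_j^2)\le C_tG^2$. This proves (\ref{RH}).

The first assertion follows from (\ref{main}), (\ref{RG}) and (\ref{RH}). If $H/G\to\infty$, then $R\sim H$ and $N\ge R/G\to\infty$, so that $\rho_2^2\sim H$ for every $(\alpha,\beta)$.

Conversely, suppose that $H/G$ is bounded along a subsequence. For a fixed pair $(\alpha,\beta)$, the ratio $\rho_2^2/G$ is then bounded. Passing to a further subsequence, either $G/\sigma_*^2\le K$ for some $K$, or $G/\sigma_*^2\to\infty$. Consider another pair $(\alpha',\beta')$, with $u'=z_{\alpha'}+z_{\beta'}$. For this pair, $\liminf\rho_2^2/G$ is at least $u'^2/K$ in the first case, by (\ref{NP}). It is at least $\mathrm{arccosh}(1+u'^2)$ in the second case, by (\ref{RG}) and Theorem \ref{low}. Both bounds tend to infinity with $u'$, so there is no sharp threshold.

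\subsubsection{Proof of Corollary \ref{poly}}
Suppose that $k/\sqrt n\to0$. Then $G\le k\sigma_n^2$, $H\le k\sigma_n^2\zeta_k(n)$ and $\zeta_k(n)\to\infty$. The derivative of $\zeta_k(j)$ with respect to $\ln j$ lies in $[1,2]$. Taking $j=\lceil tn\rceil$ for a fixed $t\in\,]0,1[$ gives, for $n$ large,
$$H\ge k(1-t)^{2\gamma}\sigma_n^2\big(\zeta_k(n)-2\ln(1/t)\big).$$
Hence $H\sim k\sigma_n^2\zeta_k(n)$, and Corollary \ref{sharp} applies.

In the other two cases $k\to\infty$, and
$$\frac{\bar R}{\sigma_n^2\sqrt n}=\inf_{s\ge0}\Big\{\frac{ks}{\sqrt n}+u\Big(\frac1n\sum_{j=1}^n(j/n)^{4\gamma}\,\psi\big(s(j/n)^{-2\gamma}\big)\Big)^{1/2}\Big\}.$$
By (H1), $0\le\psi-\psi_\infty\le\tau^4/h_0(\tau)\to0$. The function $t\mapsto t^{4\gamma}\psi_\infty(st^{-2\gamma})$ is non-decreasing and bounded by $2$ on $]0,1]$. So the Riemann sum converges to the integral in the statement, uniformly in $s$. As $s$ decreases to $0$, this integral increases to its value $2/(4\gamma+1)$ at $s=0$. The infimum therefore converges to the stated positive constant in both cases. By Theorem \ref{closed}, $N\to\infty$ and $\rho_2^2\sim\bar R$.

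\subsubsection{Proof of Corollary \ref{two}}
By (H1) and the Cauchy--Schwarz inequality, the first block contributes at most $us^2\sqrt{2m}$ to (\ref{primal}). By (\ref{RH}) for equal variances, the second contributes at most $(1+o(1))k\zeta_k(n)$. Conversely, fix $t\in\,]0,1[$. Take $p=1$ and $mh(x)=(1-t)^2u^2$ on the first block. Take $p=(k-m)/(n-m)$ and $x^2=(1-t)\zeta_k(n)$ on the second, whose cost tends to zero by (\ref{cost}). This point is eventually feasible, and its value is $(1-t+o(1))(us^2\sqrt{2m}+k\zeta_k(n))$. Finally $N\ge c\sqrt m\to\infty$, and (\ref{main}) concludes.

\section{Appendix}
\noindent{\bf Proof of Lemma \ref{lemh}.} The function $h$ is continuously differentiable, and $h_0(x)=2\sinh^2(x^2/2)$. Hence
$$\chi(x)=x^2\coth(x^2/2)-x(x-\tau)_+/2,$$
which gives $\chi(0+)=2$ and $\chi(x)\ge x^2/2$. The derivative of $y\mapsto y\coth(y/2)$ is $(\sinh y-y)/(\cosh y-1)>0$. It exceeds $1/2$ for $y\ge2$, because $2\sinh y-2y-\cosh y+1$ is positive at $2$ and increasing on $[2,\infty[$. As $\tau^2\ge2$, we get $\chi'>0$ on $]0,\tau[$ and $\chi'(x)\ge x-(x-\tau/2)>0$ for $x>\tau$. Now (H1) follows from $\chi>2$, and (H2) from $(\ln h)'(x)\ge x$. Property (H3) is immediate from (\ref{defh}).
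\vskip .1in

\noindent{\bf Proof of Lemma \ref{dual}.} (a) A feasible point satisfies $p_jx_j^q\le ux_j^q/\sqrt{h(x_j)}$, which tends to zero as $x_j\to\infty$. Extract from a maximising sequence a subsequence converging in $([0,1]\times[0,\infty])^n$, and replace by $(0,0)$ the limit pairs with $x_j=\infty$. This gives a maximiser.

Let $g(y)=h(y^{1/q})^{1/2}$, so that $yg'(y)/g(y)=\chi(y^{1/q})/q$. Let $x_0=\inf\{x>0:\chi(x)\ge q\}$. Then $g(y)/y$ decreases on $]0,x_0^q]$ and increases on $]x_0^q,\infty[$. On the latter interval $g'$ is a product of two positive increasing functions, so $g$ is convex there. If $x<x_0$, replacing $(p,x)$ by $(p(x/x_0)^q,x_0)$ preserves $px^q$ and increases neither $p$ nor $p^2h(x)$. We may therefore impose $x\ge x_0$, both in (\ref{primal}) and in the definition of $M_j$.

In the variables $(p,m)$ with $m=px^q$, the cost is $(pg(m/p))^2$. This is the square of a non-negative perspective function. It is convex on the convex set $\{0<p\le1,\ m\ge x_0^qp\}\cup\{(0,0)\}$, with value zero at the origin. The objective and the other constraint are linear, and the origin satisfies both constraints strictly. Lagrangian duality under Slater's condition gives (\ref{eqdual}) with $\lambda_0,v_0\ge0$. We have $v_0>0$, since the supremum defining $M_j$ is infinite when $v=0$. Finally, any maximiser satisfies
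$$R\le k\lambda_0+u^2v_0+\sum_j\big\{p_j(w_jx_j^q-\lambda_0)-v_0p_j^2h(x_j)\big\}\le R,$$
so each of its pairs attains $M_j(\lambda_0,v_0)$.

(b) The function to be maximised is positive when $w_jx^q>\lambda$ and $p>0$ is small. It is at most $w_j^2x^{2q}/(4vh(x))$, which tends to zero at infinity. So the maximum is positive, and it is attained with $p>0$ and $x>0$. The derivative in $p$ at this point is $\gamma$. Thus $\gamma\ge0$, with equality if $p<1$, and $M_j=p\gamma+vp^2h(x)=\gamma+vp^2h(x)$. The derivative in $x$ vanishes, that is,
\begin{equation}\label{foc}
qw_jx^q=2vph(x)\chi(x).
\end{equation}
If $p<1$, this reads $w_jx^q(1-q/\chi(x))=\lambda$. When $x^2\ge4q$ we have $q/\chi(x)\le2q/x^2\le1/2$, and the last claim follows.

(c) For $\mu\ge0$, let $F(\mu)=2vp(\cosh(x\mu)-1)-w_j\mu^q+\lambda+\gamma$. Since $x\le\tau$, the functions $h$ and $h_0$ have the same value and the same derivative at $x$. Hence $F(x)=0$ and, by (\ref{foc}), $F'(x)=0$. Also $F(0)>0$. For a suitable real number $K$, the sign of $F'(e^s)$ is that of
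$$\ln\sinh(xe^s)+(1-q)s+K.$$
This function of $s$ is strictly convex, since $t\coth t$ is increasing. It vanishes at $\ln x$, and it is negative somewhere to the left of $\ln x$ because $F(0)>F(x)$. So there is $\mu_0\in[0,x[$ such that $F$ increases on $[0,\mu_0]$, decreases on $[\mu_0,x]$ and increases on $[x,\infty[$. Therefore $F\ge0$.
\vskip .1in

\noindent{\bf Proof of Lemma \ref{clt}.} Direct computation gives $\EE\ell_x(\epsilon)=1$ and $\EE\ell_x(\epsilon)^2=\cosh(x^2)$. For $x\le1$ we have $|\ell_x(t)-1|\le x^2\cosh t$ and $h_0(x)\ge x^4/2$. For $x\ge1$, convexity gives $\EE\ell_x(\epsilon)^4\le e^{6x^2}$, and $h_0(x)\ge ce^{x^2}$. In both cases
$$\EE(\ell_x(\epsilon)-1)^4\le Ch_0(x)^2e^{4x^2}.$$
Thus $\EE\xi_j^4\le C\kappa a_j^2$, and $\EE|\xi_j|^3\le C\sqrt\kappa\,a_j^2$ by the Cauchy--Schwarz inequality. The mean central limit theorem of Goldstein \cite{Gold} states that, for independent centred variables with total variance $V^2>0$, the $L^1$ distance between the distribution functions of $V^{-1}\sum\xi_j$ and $\epsilon$ is at most $V^{-3}\sum\EE|\xi_j|^3$. Hence
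$$\Big|\EE f\Big(\sum\xi_j\Big)-\EE f(V\epsilon)\Big|\le V^{-2}\sum\EE|\xi_j|^3\le C\sqrt\kappa.$$
The case $V=0$ is trivial.
\vskip .1in

\noindent{\bf Proof of Lemma \ref{hell}.} Let $\xi_j=p_j(\ell_{x_j}(\epsilon)-1)$ and $\mathcal{H}_j=\EE(\sqrt{1+\xi_j}-1)^2$. By the Cauchy--Schwarz inequality and independence,
$$\big(\EE_0|\Lambda-1|\big)^2\le4\,\EE_0(\sqrt\Lambda-1)^2=8\Big(1-\prod_j(1-\mathcal{H}_j/2)\Big)\le4\sum_j\mathcal{H}_j.$$
We drop the index $j$ and use $(\sqrt{1+\xi}-1)^2\le\xi^2\wedge|\xi|$. This gives
$$\mathcal{H}\le p^2\Big(1+\EE\big[\ell_x(\epsilon)^2\un_{|\epsilon|\le x+s}\big]\Big)+p\,\EE\big[(\ell_x(\epsilon)+1)\un_{|\epsilon|>x+s}\big].$$
By convexity and symmetry, the first expectation is at most $\EE[e^{2x\epsilon-x^2}\un_{\epsilon\le x+s}]=e^{x^2}Q(x-s)$. The second equals $\PP(|x+\epsilon|>x+s)+2Q(x+s)$, which is at most $4Q(s)$.
\vskip .1in

\noindent{\bf Proof of Lemma \ref{spike}.} Select $j$ with probability $\pi_j$ proportional to $e^{-(x_j+a)^2/2}$. By assumption, $\pi_j\le e^{-(x_j+a)^2/2}$. We have $\Lambda=\sum_j\pi_je^{x_jX_j-x_j^2/2}$. Let $\tilde\Lambda$ be the same sum with the $j$-th term multiplied by $\un_{X_j\le x_j+a}$. Then $\EE_0(\Lambda-\tilde\Lambda)=Q(a)$. The terms of $\tilde\Lambda$ are independent, lie in $[0,e^{-a^2/2}]$, and have total mean at most one, so $\Var_0\tilde\Lambda\le e^{-a^2/2}$. Hence $\EE_0|\Lambda-1|\le2Q(a)+e^{-a^2/4}\le2e^{-a^2/4}$.

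\end{document}
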